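# Contrastive Graph Coloring Below the Chromatic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Le, Zhao and Weber showed that the absolute-value InfoNCE loss sends the color classes of a $k$-colored graph to orthogonal lines, provided that the embedding dimension $d$ is at least $k$. We study how far this hypothesis can be relaxed. Geometry alone allows $k$ lines with pairwise overlap at most $\varepsilon$ in dimension $O(\varepsilon^{-2}\log k)$. We show that the loss requires polynomial dimension, with an exponent set by the temperature $\tau$.

Let $\tau_*=0.6275\ldots$ and let $s$ be a positive integer. At $\tau=\tau_*/s$, a near-optimal embedding of a balanced complete multipartite graph can keep $\Theta(d^{\lfloor\varepsilon s\rfloor+1})$ colors at overlap at most $\varepsilon$, and no more. At every temperature, a global minimizer separates at most $d^{\varepsilon\tau_*/\tau+O_\varepsilon(1)}$ colors. The cause is sparsity. Although the loss is rotation invariant, when $\tau=\tau_*/s$ and $k\gg d\gg1$ every near-minimizer is close to a family of $s$-sparse sign vectors in some orthonormal basis.

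## 1 Introduction

Graph coloring can be approached by embedding the vertices on a sphere and then clustering them. Le, Zhao and Weber [1] train such embeddings with a contrastive loss that depends on absolute inner products. They prove that, for an optimal $k$-coloring and $d\ge k$, the global minimizers put the color classes on $k$ orthogonal lines. Their Lovász certificate asks for less than orthogonality: it takes as input a bound $\varepsilon$ on the overlaps along edges.

Exponentially many nearly orthogonal lines fit in $\mathbb R^d$. One might therefore expect an approximate version of their theorem to hold down to $d\approx\log k$. We show that it does not, and we identify the geometry that takes its place.

### 1.1 Contribution of this paper

We address the following question.

> With fewer dimensions than colors, how many colors can the absolute-value contrastive loss keep apart, and how does it arrange them?

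The answer has three parts.

1. **Exact minimizers.** We prove a dimension-dependent lower bound on the loss and characterize equality (Theorem 1). For $\tau\ge\tau_*$, colors already merge at $k=2d$. For $\tau=\tau_*/2$, minimizers come from root systems and separate up to $d(d-1)$ colors.
2. **The dimension threshold.** We bound from below the extra loss paid by any embedding that separates many colors (Theorem 2). At $\tau=\tau_*/s$ this gives the exact exponent $\lfloor\varepsilon s\rfloor+1$, and it gives a polynomial bound at every other temperature (Theorem 3).
3. **Sparse structure.** For $k\gg d\gg1$, the bound of Theorem 1 is asymptotically attained exactly when $\tau\ge\tau_*$ or $\tau_*/\tau$ is an integer. In those cases all near-minimizers are sparse codes (Theorem 4).

### 1.2 Related works

For cross-entropy with more classes than dimensions, Jiang et al. [2] relate neural collapse to spherical codes in the low-temperature limit. Alcala et al. [3] show that temperature selects among these codes when $k\le2d$. Both works use signed inner products. Our phenomena come from the corner of the absolute value at zero.

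The closest energies in the literature are the $p$-frame energies. Ehler and Okoudjou [4] showed that repeated orthonormal bases are optimal for $p<2$ when $d\mid k$. Glazyrin and Park [5] treated further values of $k$, and Bilyk et al. [6] proved optimality of tight designs. Theorem 1 uses the standard method of this area, comparison with the Welch bound [7], and Corollary 1(a) is the analogue of the result in [4]. That comparison gives the same leading term for all $k\gg d$, so it cannot detect the threshold in Theorem 3.

Theorem 4 is related to the structure theory of graphs and signed graphs with bounded least eigenvalue [8, 9, 10]. That theory prescribes every inner product exactly, whereas we control only an average. Our sparse codes are the Reed–Solomon construction of Kautz and Singleton [11] and DeVore [12]. The proof of our decomposition lemma uses two known facts about the Kaczmarz algorithm: its Parseval identity [13], and an $O(d/i)$ bound on its mean residual after $i$ random steps, of the kind proved in [14].

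## 2 Setup

Let $G$ be a graph with $n$ vertices and at least one edge. Fix a proper coloring $c$ with classes $V_1,\dots,V_k$. An embedding $h$ assigns a unit vector $h_v\in\mathbb R^d$ to each vertex. Write $t_{uv}=|\langle h_u,h_v\rangle|$ for the *overlap*, and put $\beta=1/\tau$. We call $h$ **$\varepsilon$-separating** if $t_{uv}\le\varepsilon$ on every edge.

**Absolute-value InfoNCE.** The loss of [1] is
$$
\ell(h)=-\frac1n\sum_v\frac1{|V_{c(v)}|}\sum_{w\in V_{c(v)}}\frac{e^{\beta t_{vw}}}{e^{\beta t_{vw}}+\sum_{u\in\mathcal N(v)}e^{\beta t_{vu}}}.
$$
As in [1], embeddings are unconstrained apart from their norms, so the population objective can be studied one graph at a time.

**Excess.** Define $\eta(h)\ge0$ by
$$
\ell(h)=-\frac1n\sum_v\frac{e^\beta}{e^\beta+(1+\eta(h))\,|\mathcal N(v)|}.
$$
This is an increasing reparametrization of the loss, and $\eta=0$ is the lower bound of [1]. Let $\eta^\star$ be the minimum of $\eta$ in dimension $d$.

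**Hard instances.** Let $G_{k,m}$ be the complete $k$-partite graph with parts of size $m$, colored by its parts. This coloring is optimal and equitable, so it meets the strongest assumptions on colorings made in [1].

**Constants.** Let $y_*=1.5936\ldots$ be the positive root of $ye^y=2(e^y-1)$, and let $\tau_*=1/y_*$. Set
$$
\phi(t)=e^{\beta t}-1,\qquad K(s)=s^2\phi(1/s),\qquad \sigma=\max\{1,\tau_*/\tau\},\qquad\kappa=K(\sigma).
$$
We call $\tau$ **resonant** if $\sigma$ is an integer.

In asymptotic statements, $\tau$ and $\varepsilon\in(0,1)$ are fixed, $d\to\infty$ along any sequence, and $k,m$ may depend on $d$.

## 3 Global minima below the chromatic dimension

When $d<k$, the excess on $G_{k,m}$ is positive. Our first result quantifies this. The proofs for this section are in Appendix A.

**Theorem 1.** *Let $k\ge\max\{d,\kappa+1\}$. Every embedding of $G_{k,m}$ satisfies*
$$
\eta(h)\ge\kappa\,\frac{k-d}{d(k-1)}.
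$$
*Equality holds if and only if $h_v=\pm q_{c(v)}$, where $\sum_iq_iq_i^\top=(k/d)I$ and $|\langle q_i,q_j\rangle|\in\{0,1/\sigma\}$ for $i\ne j$.*

**Corollary 1.** *Under the same assumptions:*

- *(a) If $\tau\ge\tau_*$ and $d\mid k$, every global minimizer puts $k/d$ whole color classes on each of $d$ orthogonal lines.*
- *(b) If $\tau=\tau_*/2$ and $k=rd$ is even, with $r\in\{1,\dots,d-1\}$, every global minimizer is line-collapsed and $\frac12$-separating. The vectors $\sqrt2\,q_i$ lie in a root system with components of type A, D or E.*
- *(c) If $\tau=\tau_*/s$ with $s\ge2$, and $(k,d)=\big(\binom Ns,\binom{N-1}{s-1}\big)$, every global minimizer is line-collapsed and $\frac1s$-separating.*

Sparse prototypes give an upper bound for all graphs.

**Proposition 1.** *Fix integers $1\le j\le s$. Uniformly over all properly colored graphs, some embedding has $d\,\eta(h)\le K(s)+o(1)$. If $k\le(d/2s)^j$, it can be chosen $\frac{j-1}{s}$-separating. Moreover, $K(\lceil\sigma\rceil)<\kappa+3$.*

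At a resonant temperature, the worst-case optimal excess is therefore $(\kappa+o(1))/d$. The graphs $G_{k,m}$ attain it whenever $k/d\to\infty$.

## 4 The dimension needed to separate colors

Theorem 1 hardly depends on $k$ once $k\gg d$. The cost of keeping the colors apart does depend on $k$. The proofs for this section are in Appendices B and C.

**Theorem 2.** *Let $j>\varepsilon\sigma$ be an integer, and suppose that $k/d^j\to\infty$. Then $\varepsilon$-separating embeddings of $G_{k,m}$ satisfy*
$$
\liminf d\,\eta(h)\ \ge\ \kappa+\frac{(1-\varepsilon)^2(j-\varepsilon\sigma)^2}{\tau\varepsilon j}.
$$

Comparing this with Proposition 1 gives the threshold.

**Theorem 3.** *There are $C,\gamma>0$, depending only on $\tau$ and $\varepsilon$, such that the following hold for $G_{k,m}$.*

*(i) Let $\tau$ be resonant, with $\sigma=s$, and put $j=\lfloor\varepsilon s\rfloor+1$.*

- *If $k>Cd^j$, every $\varepsilon$-separating embedding has $\eta(h)>(1+\gamma)\eta^\star$.*
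- *If $k\le(d/2s)^j$, some $\varepsilon$-separating embedding has $d\,\eta(h)\le\kappa+o(1)$. When $k/d\to\infty$, its excess is $(1+o(1))\eta^\star$.*

*(ii) Let $\tau$ be arbitrary.*

- *If $k>Cd^{\,\varepsilon\sigma+4/(1-\varepsilon)^2}$, no global minimizer is $\varepsilon$-separating.*
- *If $k\le d^{\,\varepsilon\sigma}$ and $d$ is large, some $\varepsilon$-separating embedding has $d\,\eta(h)\le\kappa+3$. When $k/d\to\infty$, its excess is $(1+O(\tau^2)+o(1))\eta^\star$.*

Thus no fixed temperature allows the hypothesis $d\ge k$ of [1] to be weakened to $d\ge k^{o(1)}$, even if orthogonality is weakened to overlap at most $0.99$.

The main tool is an inverse theorem for small mean overlap. Uniform points on the sphere have mean overlap of order $d^{-1/2}$, while Proposition 1 achieves order $1/d$. The lemma shows that order $1/d$ forces the vectors to be sums of pieces from a dictionary of linear size.

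**Lemma 1 (Decomposition).** *For all $C>0$ and $\zeta\in(0,1)$ there is $B=B(C,\zeta)$ with the following property. Let $X,X'$ be independent copies of a finitely supported random unit vector in $\mathbb R^d$, with $\mathbb E|\langle X,X'\rangle|\le C/d$.*

*Then there are a linear isometric inclusion $\mathbb R^d\subset\mathbb R^N$ and a set $\mathcal D\subset\mathbb R^N$ with $0\in\mathcal D$ and $|\mathcal D|\le Bd$. Each support point $x$ has a family of disjoint coordinate sets $T_a(x)\subset[N]$, whose* **pieces** *$x_a=x|_{T_a(x)}$ satisfy:*

1. *With probability at least $1-\zeta$, $\|X-\sum_aX_a\|\le\zeta$. Points for which this fails have no pieces.*
2. *Every piece is within $\zeta$ of a point of $\mathcal D$.*
3. *With probability at least $1-\zeta/d$, at most one pair $(a,b)$ has $T_a(X)\cap T_b(X')\ne\emptyset$.*

Theorem 2 follows by counting. If $k\gg d^j$, many colors share their $j$ largest pieces, so separation forces those pieces to be small. Small pieces then produce overlaps below the value $1/\sigma$ that the loss prefers.

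## 5 Sparse prototype geometry

We can also describe the near-minimizers themselves. Given an orthonormal basis of $\mathbb R^d$, let $\mathcal C_s$ be the set of vectors with exactly $s$ nonzero coordinates, each equal to $\pm s^{-1/2}$. The proofs for this section are in Appendix D.

**Theorem 4.** *Suppose that $k/d\to\infty$ and that embeddings $h$ of $G_{k,m}$ satisfy $d\,\eta(h)\to\kappa$. Then $\sigma$ is an integer $s$, and in suitable orthonormal bases*
$$
\frac1n\sum_v\operatorname{dist}(h_v,\mathcal C_s)^2\to0.
$$
*Consequently, for $k/d\to\infty$, we have $d\,\eta^\star\to\kappa$ at resonant temperatures and $\liminf d\,\eta^\star>\kappa$ at all others.*

At $\tau_*/2\approx0.314$, this determines the threshold for exact minimizers, including its constant.

**Corollary 2.** *Let $\tau=\tau_*/2$ and $\frac12\le\varepsilon<1$. The largest $k$ for which $G_{k,m}$ has an $\varepsilon$-separating global minimizer in dimension $d$ is $(1+o(1))d^2$.*

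## 6 Discussion and Conclusion

Orthogonal line prototypes are the case $s=1$ of a family of geometries. At temperature $\tau_*/s$, with many more colors than dimensions, the loss represents a color by $s$ signed coordinates. The number of colors it can distinguish is accordingly polynomial in $d$.

**Limitations and future work.** The impossibility results apply to exact global minimizers at every temperature. The matching constructions are exact minimizers in the cases of Corollary 1, and in general they are only near-minimizers. At non-resonant temperatures we locate $d\,\eta^\star$ only within an additive constant, and the optimal geometry remains open. Finally, our results concern separation on every edge. They do not rule out a small fraction of monochromatic edges in low dimension.

## A Proofs for the global minima section

We first show that
$$
\phi(t)\ge\kappa t^2+\beta t(1-\sigma t)^2\qquad(0\le t\le1).\tag{1}
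$$
The function $f(t)=\phi(t)/t^2$ is $\beta/t$ plus a convex function, and $f'$ vanishes only at $\beta t=y_*$. Its minimum on $(0,1]$ is therefore $\kappa$, attained at $\mu=1/\sigma$. In particular, $f'(\mu)(t-\mu)\ge0$ on $(0,1]$. Hence
$$
f(t)-\kappa\ge f(t)-f(\mu)-f'(\mu)(t-\mu)\ge\beta\Big(\frac1t-\frac1\mu+\frac{t-\mu}{\mu^2}\Big)=\frac{\beta(1-\sigma t)^2}{t}.
$$
This proves (1). It also shows that $\phi(t)=\kappa t^2$ exactly when $t\in\{0,1/\sigma\}$.

**Proof of Theorem 1.** Let $F=\sum_vh_vh_v^\top$ and $R_v=\langle h_v,Fh_v\rangle=\sum_ut_{uv}^2$. By Cauchy–Schwarz, $1/R_v\le\langle h_v,F^+h_v\rangle$, where $F^+$ is the pseudoinverse. Thus $\sum_v1/R_v\le d$. By (1),
$$
\sum_{u\in\mathcal N(v)}e^{\beta t_{uv}}\ge m(k-1)+\kappa(R_v-m).
$$
Put $A=e^\beta+m(k-1-\kappa)>0$. The function $y\mapsto1/(A+\kappa/y)$ is increasing and strictly concave. Replacing each positive-pair overlap by $1$ and applying Jensen's inequality gives
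$$
-\ell(h)\le\frac1n\sum_v\frac{e^\beta}{A+\kappa R_v}\le\frac{e^\beta}{A+\kappa n/d}.
$$
Since $A+\kappa n/d=e^\beta+m(k-1)+\kappa m(k-d)/d$, this is the stated bound.

The first inequality is tight exactly when overlaps equal $1$ within classes and lie in $\{0,1/\sigma\}$ on edges. The second is tight exactly when every $R_v=n/d$. Because $\sum_vR_v=\|F\|_F^2$ and $\operatorname{tr}F=n$, this is equivalent to $F=(n/d)I$. ∎

**Proof of Corollary 1.** In each case we exhibit one embedding that attains equality. All global minimizers then satisfy the equality conditions.

(a) Repeat an orthonormal basis $k/d$ times. Any configuration attaining equality has equal or orthogonal lines, and $\sum_iq_iq_i^\top=(k/d)I$ fixes their multiplicities.

(b) Take an $r$-regular graph on $[d]$, and use the two vectors $(e_a\pm e_b)/\sqrt2$ for each edge $ab$. In any configuration attaining equality, the vectors $\sqrt2\,q_i$ have squared norm $2$ and integer inner products. By Witt's theorem [15], the lattice generated by such vectors is an orthogonal sum of root lattices of types A, D and E.

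(c) Let $\partial$ be the boundary map of the simplex on $N$ vertices, and put $q_A=\partial A/\sqrt s$ for each $s$-set $A$. Two distinct $s$-sets share at most one facet, so the overlaps are $0$ or $1/s$. The identities $\partial^2=0$ and $\partial\partial^\top+\partial^\top\partial=NI$ show that $\sum_Aq_Aq_A^\top$ is $N/s$ times the identity on the span of the $q_A$. Taking traces, this span has dimension $ks/N=d$. ∎

**Proof of Proposition 1.** Suppose that random prototypes satisfy $\mathbb E\phi(|\langle q_a,q_b\rangle|)\le\eta_0$ for all $a\ne b$. By convexity of $1/x$, some outcome of $h_v=q_{c(v)}$ has $\eta(h)\le\eta_0$.

Let $p=(1-o(1))d/s$ be the largest prime not exceeding $d/s$. To a polynomial $f$ over $\mathbb F_p$ associate
$$
q_f=s^{-1/2}\sum_{a=1}^se_{(a,f(a))}\in\mathbb R^{sp}\subset\mathbb R^d.
$$
For $i\ge2$, two independent uniform polynomials $f,g$ of degree less than $i$ agree at one given point with probability $1/p$. They agree at two given points with probability $1/p^2$. Therefore
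$$
\mathbb E\phi(\langle q_f,q_g\rangle)\le\frac sp\,\phi(1/s)+\frac{s^2}{p^2}\,\phi(1)=\frac{K(s)+o(1)}d.
$$
Assigning independent polynomials to the colors proves the first claim.

For the second claim with $j=1$, use orthogonal prototypes. For $j\ge2$ and large $d$ we have $k\le p^j$, so we can use a uniformly random injection into the polynomials of degree less than $j$. Excluding $f=g$ can only lower the expectation, and distinct polynomials agree at no more than $j-1$ points.

The last claim is trivial if $\sigma=1$. Otherwise $K'(\sigma)=0$, and the expansion $K(s)=\sum_{i\ge1}\beta^is^{2-i}/i!$ shows that $K''$ is decreasing. Hence
$$
K(\lceil\sigma\rceil)-\kappa\le\tfrac12K''(\sigma)=\tfrac12e^{y_*}y_*(y_*-1)<3.\qquad∎
$$

## B Proof of the decomposition lemma

Define the seminorm $U(z)=d\,\mathbb E|\langle z,X\rangle|$, and put $M=4C/\zeta$. The event $U(X)\le M$ has probability at least $1-\zeta/4$. Let $Z$ have the law of $X$ conditioned on this event. Then
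$$
\mathbb E|\langle z,Z\rangle|\le 2U(z)/d,\qquad\|\mathbb EZZ^\top\|\le2M/d.\tag{2}
$$
For the second bound, note that $\mathbb EZZ^\top$ has the same nonzero eigenvalues as the matrix $(\langle x,y\rangle\Pr[Z=y])_{x,y}$ indexed by the support of $Z$. The absolute row sums of this matrix are at most $2M/d$.

**Step 1: a sparsifying isometry.** Fix an integer $L$, and let $Z_1,Z_2,\dots$ be further independent copies of $Z$. Put $P_0=I$ and
$$
P_i=(I-Z_iZ_i^\top)P_{i-1},\qquad a_i(x)=\langle P_{i-1}x,Z_i\rangle.
$$
By Pythagoras, $x\mapsto(a_1(x),\dots,a_{Ld}(x),P_{Ld}x)$ is a linear isometry into $\mathbb R^N$, where $N=(L+1)d$.

The matrix $P_i(I-ZZ^\top)$ has the law of $P_{i+1}$, so
$$
\mathbb E\|P_iZ\|^2=\mathbb E\|P_i\|_F^2-\mathbb E\|P_{i+1}\|_F^2.
$$
These numbers are nonincreasing and sum to at most $d$. Thus $\mathbb E\|P_{Ld}Z\|^2\le1/L$.

Next, $P_{i-1}Z=Z-\sum_{l<i}a_l(Z)Z_l$. By (2) and the triangle inequality for $U$,
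$$
\mathbb E|a_i(Z)|\le\frac{2M}d\Big(1+\sum_{l<i}\mathbb E|a_l(Z)|\Big).
$$
By induction, $\sum_{i\le Ld}\mathbb E|a_i(Z)|\le e^{2ML}$. We can therefore fix $Z_1,\dots,Z_{Ld}$ so that, with expectations now over $Z$ alone,
$$
\mathbb E\|P_{Ld}Z\|^2\le2/L,\qquad\sum_{i\le Ld}\mathbb E|a_i(Z)|\le2e^{2ML}.
$$
Identify $\mathbb R^d$ with its image in $\mathbb R^N$.

**Step 2: truncation.** For parameters $S$ and $R$, let
$$
T^0(x)=\{i\le Ld:a_i(x)^2\ge1/S\},\qquad J=\{i:\Pr[i\in T^0(Z)]>R/d\},
$$
and put $T(x)=T^0(x)\setminus J$. Then $|T^0(x)|\le S$ and $|J|\le Sd/R$. By (2), each coordinate of $Z$ has mean square at most $2M/d$. Hence
$$
\mathbb E\big\|Z-Z|_{T(Z)}\big\|^2\le\frac2L+\frac{2e^{2ML}}{\sqrt S}+\frac{2MS}R.
$$
Choose $L$, then $S$, then $R$, depending only on $C$ and $\zeta$, to make this at most $\zeta^3/2$. Reset $T(x)=\emptyset$ whenever $U(x)>M$ or $\|x-x|_{T(x)}\|>\zeta$. By Markov's inequality, this affects $X$ with probability at most $\zeta$.

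**Step 3: pieces.** Let $p_{il}=\Pr[i,l\in T(X)]$. Then $\sum_lp_{il}\le SR/d$ for every $i$, and $\sum_{i,l}p_{il}\le S^2$. Link distinct coordinates $i,l$ when $p_{il}\ge\zeta/(S^2d)$. The resulting graph has maximum degree at most $RS^3/\zeta$. Let the sets $T_a(x)$ be the components of the subgraph induced on $T(x)$. Property 1 holds by Step 2.

This graph has $O_{C,\zeta}(d)$ connected sets of size at most $S$. For each of them, take a $\zeta$-net of bounded size in the unit ball of the corresponding coordinate subspace. These nets together with $0$ form $\mathcal D$, which gives property 2.

Suppose that two different pairs $(a,b)$ have intersecting coordinate sets. Choose one coordinate from each intersection. The two coordinates lie in different components of $T(X)$ or of $T(X')$, so they are distinct and unlinked. The probability of this event is at most
$$
\sum_{i\ne l\text{ unlinked}}p_{il}^2\le\frac{\zeta}{S^2d}\cdot S^2=\frac\zeta d.
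$$
This is property 3. ∎

We record two consequences in the setting of Lemma 1. Write $t=|\langle X,X'\rangle|$.

**Lemma 2 (Small pieces).** *Let $x^{\le w}$ be the sum of the pieces of $x$ with squared norm at most $w$. Then*
$$
\big(\mathbb E\|X^{\le w}\|^2\big)^2\le d\,\mathbb E\big[t^2\mathbf 1_{t\le w+2\zeta}\big]+(2C+1)\zeta.
$$

*Proof.* The matrix $Q=\mathbb E[X^{\le w}X^\top]$ has rank at most $d$ and trace $\mathbb E\|X^{\le w}\|^2$. Therefore
$$
(\operatorname{tr}Q)^2\le d\,\|Q\|_F^2=d\,\mathbb E\big[\langle X^{\le w},X'^{\le w}\rangle\langle X,X'\rangle\big].
$$
The exceptional event in property 3 contributes at most $\zeta$ to the right side. Outside it, a nonzero first factor equals $\langle X_a,X'_b\rangle$ for the only intersecting pair, and both of these pieces have squared norm at most $w$. This inner product is at most $w$ in absolute value. By property 1, it is within $2\zeta$ of $\langle X,X'\rangle$. The integrand is thus at most $(t+2\zeta)\,t\,\mathbf 1_{t\le w+2\zeta}$. ∎

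**Lemma 3 (Large pieces).** *Let $x^{[j]}$ be the sum of the $j$ largest pieces of $x$, or of all its pieces if there are fewer. The support of $X$ can be partitioned into at most $(Bd)^j$ cells so that, for every cell $A$ and every $x\in A$,*
$$
\|x^{[j]}\|^2\le\|\bar x_A\|^2+12j\zeta,\qquad\text{where }\bar x_A=\mathbb E[X\mid X\in A].
$$

*Proof.* Label $x$ by the dictionary points that approximate its $j$ largest pieces, padding with zeros. If $x$ and $y$ have the same label, then $\|x^{[j]}-y^{[j]}\|\le2j\zeta$. Hence
$$
\langle y,x^{[j]}\rangle\ge\|y^{[j]}\|^2-2j\zeta\ge\|x^{[j]}\|^2-6j\zeta.
$$
Average over $y$, and use $\|\bar x_A\|^2\ge2\langle\bar x_A,x^{[j]}\rangle-\|x^{[j]}\|^2$. ∎

## C Proofs for the dimension threshold

The next lemma passes from the loss to a random vector.

**Lemma 4.** *Suppose that $k/d\to\infty$ and that embeddings of $G_{k,m}$ have $\eta=\eta(h)=O(1/d)$. There is a set $W$ of $(1-o(1))n$ vertices with the following property. Let $X=h_v$ for uniform $v\in W$, let $X'$ be an independent copy, and put $t=|\langle X,X'\rangle|$ and $\Sigma=\mathbb EXX^\top$. Then $d\,\mathbb Et=O(1)$ and*
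$$
d\,\eta+o(1)\ \ge\ \kappa+\frac\kappa d\,\|d\Sigma-I\|_F^2+\beta d\,\mathbb E\big[t(1-\sigma t)^2\big].\tag{3}
$$

*Proof.* Let $a_v$ be the average of $\phi(t_{uv})$ over $u\in\mathcal N(v)$, and put $b=1+e^\beta/(m(k-1))$. Replacing each positive-pair overlap by $1$ gives $\frac1{b+\eta}\le\frac1n\sum_v\frac1{b+a_v}$. As $b\ge1$, it follows that
$$
\frac1n\sum_v\frac{a_v}{1+a_v}\le\frac1n\sum_v\frac{ba_v}{b+a_v}\le\eta.
$$
Let $W=\{v:a_v\le d^{-1/2}\}$. Then $|W|=(1-o(1))n$ and $\frac1n\sum_{v\in W}a_v\le(1+o(1))\eta$. Including the pairs of equal color, we get
$$
d\,\mathbb E\phi(t)\le(1+o(1))\,d\,\big(\eta+\phi(1)/k\big)=d\,\eta+o(1).
$$
The first claim follows from $\phi(t)\ge\beta t$. The second follows from (1) and the identity $d\,\mathbb Et^2=1+\frac1d\|d\Sigma-I\|_F^2$. ∎

**Proof of Theorem 2.** We may assume that the lower limit is finite and pass to a subsequence attaining it. Take $X$ from Lemma 4. Apply Lemma 1 with $\zeta\to0$ so slowly that $(Bd)^j=o(k)$.

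Consider a cell $A$ of Lemma 3, with probability $p_A$. Two independent uniform vertices of $W$ with embeddings in $A$ have the same color with probability at most $m/(p_A|W|)\le2/(p_Ak)$. Otherwise they are adjacent. Hence $\|\bar x_A\|^2\le\varepsilon+2/(p_Ak)$. Summing over the cells gives
$$
\mathbb E\big(\|X^{[j]}\|^2-\varepsilon\big)_+\le12j\zeta+\frac{2(Bd)^j}k=o(1).
$$

So there is $\delta\to0$ such that $\|X^{[j]}\|^2\le\varepsilon+\delta$ with probability $1-o(1)$. On this event, every piece outside the $j$ largest has squared norm at most $w=(\varepsilon+\delta)/j$. Property 1 now gives $\mathbb E\|X^{\le w}\|^2\ge1-\varepsilon-o(1)$. By Lemma 2,
$$
d\,\mathbb E\big[t^2\mathbf 1_{t\le w+2\zeta}\big]\ge(1-\varepsilon)^2-o(1).
$$
Here $w+2\zeta\to\varepsilon/j<1/\sigma$, and $(1-\sigma t)^2/t$ decreases on $(0,1/\sigma]$. Therefore
$$
d\,\mathbb E\big[t(1-\sigma t)^2\big]\ge(1-\varepsilon)^2\,\frac{(1-\sigma\varepsilon/j)^2}{\varepsilon/j}-o(1).
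$$
Substituting in (3) proves the theorem. ∎

**Proof of Theorem 3.** The existence statements follow from Proposition 1 with $s=\lceil\sigma\rceil$ and $j=\lfloor\varepsilon s\rfloor+1>\varepsilon\sigma$. Their comparisons with $\eta^\star$ follow from Theorem 1 and $\kappa\ge\beta^2/2$.

For the impossibility statement in (i), let $g>0$ be the second term in Theorem 2, and put $\gamma=g/(2\kappa)$. If no $C$ works, there is a sequence of $\varepsilon$-separating embeddings with $k/d^j\to\infty$ and $\eta\le(1+\gamma)\eta^\star$. A space of bounded dimension holds boundedly many lines with overlaps at most $\varepsilon$, so $d\to\infty$. Proposition 1 gives $d\,\eta\le\kappa+g/2+o(1)$, contradicting Theorem 2.

For (ii), the case $\tau\ge\tau_*$ follows from (i). For $\tau<\tau_*$, take $j=\lceil\varepsilon\sigma+3/(1-\varepsilon)^2\rceil$ and put $x=j-\varepsilon\sigma\ge3$. Then
$$
\tau\varepsilon j\le\tau_*(1+x)\le\tfrac43\tau_*x,
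$$
so the second term in Theorem 2 is at least $9/(4\tau_*)>3$. Global minimizers have $d\,\eta\le\kappa+3+o(1)$, and the same contradiction applies. ∎

## D Proofs for the sparse geometry section

**Proof of Theorem 4.** Take $X$ from Lemma 4, and put $\mu=1/\sigma$. By (3) and Cauchy–Schwarz,
$$
\|d\Sigma-I\|_F^2=o(d),\qquad d\,\mathbb E\big[t\,|1-\sigma t|\big]=o(1),\qquad d\,\mathbb Et=O(1).\tag{4}
$$
In particular, $\theta:=d\,\mathbb E(t-\mu)_+\to0$. The first estimate is equivalent to $d\,\mathbb Et^2\le1+o(1)$. So all of these estimates survive conditioning $X$ on an event of probability $1-o(1)$.

**Step 1: the pieces have equal size.** Apply Lemma 1 with $\zeta\to0$ so slowly that $B\theta\to0$. For the cells of Lemma 3 with $j=1$,
$$
p_A^2\big(\|\bar x_A\|^2-\mu\big)_+\le\mathbb E\big[(t-\mu)_+\mathbf 1_{X,X'\in A}\big].
$$
Cauchy–Schwarz over the at most $Bd$ cells gives
$$
\sum_Ap_A\big(\|\bar x_A\|^2-\mu\big)_+^{1/2}\le\sqrt{B\theta}\to0.
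$$
So, with probability $1-o(1)$, every piece has squared norm at most $\mu+o(1)$.

For each fixed $w<\mu$, Lemma 2 and (4) give $\mathbb E\|X^{\le w}\|^2\to0$. The same then holds for some sequence $w\uparrow\mu$. Hence, with probability $1-o(1)$, the unit vector $X$ is within $o(1)$ of a sum of orthogonal pieces, each of squared norm $\mu+o(1)$. Their number is $\sigma+o(1)$. Thus $\sigma$ is an integer $s$.

We also need to bound $\|\Sigma\|$. With $U$ as in Appendix B,
$$
\mathbb E|U(X)-s|\le d\,\mathbb E|t-st^2|+s\,\mathbb E|\langle X,(d\Sigma-I)X\rangle|\le o(1)+s\,\|\Sigma\|_F\|d\Sigma-I\|_F=o(1).
$$
Condition $X$ on having the above decomposition and on $U(X)\le2s$, and keep the same notation. The row-sum argument for (2) now gives $\|d\Sigma\|=O(1)$, so
$$
\mathbb E\|d\Sigma X-X\|^2\le\|\Sigma\|\,\|d\Sigma-I\|_F^2=o(1).\tag{5}
$$
Let $Y_1,\dots,Y_s\in\mathbb R^N$ be the $s$ large pieces of $X$, normalized to unit length. Then $X=s^{-1/2}\sum_aY_a+o(1)$ uniformly. Let $Y$ be a uniformly chosen one of them. Primes denote an independent copy.

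**Step 2: the pieces form clusters of mass $1/d$.** Outside an event of probability $o(1/d)$, at most one product $\langle Y_a,Y_b'\rangle$ is nonzero. If one is, then $\langle X,X'\rangle=\frac1s\langle Y_a,Y_b'\rangle+o(1)$. By (4), for each fixed $\rho\in(0,\frac12)$,
$$
\Pr\big[\rho\le|\langle Y_a,Y_b'\rangle|\le1-\rho\text{ for some }a,b\big]=o(1/d).\tag{6}
$$
Choose $\rho\to0$ slowly enough that (6) still holds. Define
$$
\operatorname{Cap}(y)=\{y':\|y'\|=1,\ |\langle y,y'\rangle|>1-\rho\},\qquad\pi(y)=\Pr[Y'\in\operatorname{Cap}(y)].
$$
Outside an event of probability $o(1/d)$,
$$
s^{3/2}\langle X,X'\rangle\langle X',Y\rangle=\#\{b:Y_b'\in\operatorname{Cap}(Y)\}+o(1)\,t.
$$
Indeed, if the count is zero, then $\langle X',Y\rangle=o(1)$. If it is one, the two inner products are $\pm s^{-1}+o(1)$ and $\pm s^{-1/2}+o(1)$, with the same sign.

Average this identity over $X'$ and multiply by $d/s$. Since $d\,\mathbb Et=O(1)$, we obtain
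$$
\mathbb E\big|d\,\pi(Y)-\sqrt s\,\langle d\Sigma X,Y\rangle\big|\to0.
$$
By (5) and $\sqrt s\,\langle X,Y\rangle=1+o(1)$, it follows that $\mathbb E|d\,\pi(Y)-1|\to0$.

**Step 3: there are about $d$ clusters.** Call a support point $y$ of $Y$ *typical* if
$$
|d\,\pi(y)-1|\le\delta\qquad\text{and}\qquad\Pr\big[\rho\le|\langle y,Y'\rangle|\le1-\rho\big]\le\delta/d.
$$
By Step 2, we can choose $\delta\to0$ so that $Y$ is typical with probability $1-o(1)$. Take a maximal family of typical points $y_1,\dots,y_D$ with pairwise disjoint caps. Disjointness gives $D\le(1+o(1))d$.

By maximality, the cap of any typical point meets some $\operatorname{Cap}(y_i)$. That point then has overlap $1-o(1)\ge\rho$ with $y_i$. For each $i$, the points having overlap at least $\rho$ with $y_i$ have mass at most $(1+2\delta)/d$. Hence $D=(1+o(1))d$, and the caps have total mass $1-o(1)$.

For $i\ne l$, the set $\operatorname{Cap}(y_l)$ has mass greater than $\delta/d$ and misses $\operatorname{Cap}(y_i)$. It therefore contains a point whose overlap with $y_i$ is less than $\rho$. Thus $\langle y_i,y_l\rangle=o(1)$ uniformly.

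**Step 4: the clusters are close to an orthonormal basis.** Define vectors in the original space $\mathbb R^d$ by
$$
z_i=\sqrt s\;\mathbb E\big[\operatorname{sign}(\langle Y,y_i\rangle)\,X\ \big|\ Y\in\operatorname{Cap}(y_i)\big].
$$
Then $\langle z_i,y_i\rangle=1+o(1)$ uniformly, and
$$
|\langle z_i,z_l\rangle|\le s\,\mathbb E\big[t\mid Y\in\operatorname{Cap}(y_i),\ Y'\in\operatorname{Cap}(y_l)\big].
$$
The caps are disjoint and each has mass $(1+o(1))/d$. Therefore
$$
\sum_i\big(\|z_i\|^2-1\big)_+\le O(d^2)\,\mathbb E(t-\mu)_+=o(d),\qquad\sum_{i,l}|\langle z_i,z_l\rangle|\le O(d^2)\,\mathbb Et=O(d).
$$
The first bound gives $\sum_i\|z_i-y_i\|^2=o(d)$. Discard $o(d)$ indices so that at most $d$ remain and $\|z_i-y_i\|=o(1)$ uniformly.

Let $V$ be the matrix whose columns are the remaining $z_i$. The entries of $V^\top V-I$ are uniformly $o(1)$, and their absolute values sum to $O(d)$. So $\|V^\top V-I\|_F^2=o(d)$. Replacing every singular value of $V$ by $1$ gives orthonormal vectors $e_i\in\mathbb R^d$ with
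$$
\sum_i\|z_i-e_i\|^2\le\|V^\top V-I\|_F^2=o(d).
$$
Extend them to a basis of $\mathbb R^d$.

With probability $1-o(1)$, the vector $Y$ is now within $o(1)$ of some $\pm e_i$. As $s$ is fixed, the same holds for all of $Y_1,\dots,Y_s$ at once. Their indices are distinct because the $Y_a$ are orthogonal. Hence $\operatorname{dist}(X,\mathcal C_s)\to0$ in probability. Only $o(n)$ vertices were discarded, which proves the first assertion.

The statement about $\eta^\star$ follows from Theorem 1, Proposition 1, and the first assertion applied along subsequences. ∎

**Proof of Corollary 2.** For large $d$, Corollary 1(b) with $r=d-1$ shows that the largest $k$ is at least $d(d-1)$. In particular $k/d\to\infty$, so Theorem 4 applies to an $\varepsilon$-separating global minimizer for this $k$. Thus $(1-o(1))k$ colors have a vertex within $o(1)$ of $\mathcal C_2$. Since $\varepsilon<1$, vertices of different colors cannot be that close to the same line. The set $\mathcal C_2$ determines $d(d-1)$ lines, so $k\le(1+o(1))d^2$. ∎
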